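# A Short Proof of the Contraction Theorem for the Wasserstein Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Haskell showed that a Markov kernel which contracts a Wasserstein divergence, and which has a bounded orbit, admits a unique invariant distribution. Their proof first develops a theory of limits and Cauchy sequences for the divergence. We give a short proof that needs no such theory. Markov's inequality turns the contraction into a comparison between the mass of a compact set and the mass of an enlargement of it. This one comparison gives existence, invariance, convergence, and uniqueness. The proof uses no optimal couplings, limits of couplings, or duality. It also does not use symmetry of the divergence, and it gives weak* convergence from every initial distribution.

## 1. Introduction

A recursive stochastic algorithm (RSA) with constant stepsize generates a Markov chain. Its iterates often keep fluctuating, so one asks instead whether their distributions converge. The quantity that such an algorithm contracts may be a quadratic form or a sum of optimality gaps. It may therefore be discontinuous, or violate the triangle inequality.

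Gupta and Haskell [4] handle these cases together through the *Wasserstein divergence* $W_V$, the optimal transport cost of a divergence function $V$. Their main theorem, stated in [4, Subsection 3.1], is a fixed point theorem for kernels that contract $W_V$. The difficulty is that neither of the usual routes to an invariant distribution is available. Banach's theorem needs a complete metric, and the Krylov–Bogolyubov argument needs a weakly continuous kernel. We show that a direct argument on compact subsets of the state space suffices.

### 1.1 Prior Work

When the transport cost is a complete metric on a space of measures, Banach's theorem applies. This is the approach of Ollivier [9] and of Hairer and Mattingly [5]. Costs without a triangle inequality are studied by Hairer, Mattingly, and Scheutzow [6], who obtain existence through a comparison with a metric. There are also abstract contraction principles for semimetric spaces, such as [7]. They presuppose completeness and a separation property, and for $W_V$ these are the hard part.

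The proof in [4, Section 6] establishes properties of this kind. It begins with the existence of optimal couplings, their tightness, and a compactness lemma for divergence balls quoted from Gupta's thesis. It then proves three results: convergence in $W_V$ implies weak* convergence, Cauchy sequences in $W_V$ converge, and asymptotically close convergent sequences have the same limit. Each of the three extracts a weak* limit of optimal couplings.

More recently, Del Moral and Gerber [2] studied contraction for lower semicontinuous costs that need not be symmetric. Their existence result [2, Proposition 4.1] assumes a drift condition, and a cost that is either the discrete metric or dominates a multiple of a power of the underlying metric. It therefore does not contain the theorem of [4]. Its proof also passes to limits of couplings.

### 1.2 Contributions

1. We prove the main theorem of [4] from two elementary lemmas, without the intermediate results listed above. The main simplification is the proof of invariance. We pass to the weak* limit in an inequality between masses of sets, and only then apply the kernel.
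2. The same proof gives slightly more. The conclusions hold for all initial distributions, and $V$ need not be symmetric. The possibility of dropping symmetry in special cases is raised in [4, Subsection 6.2].
3. We justify applying the contraction to the invariant distribution. This distribution can lie outside the class on which contraction is assumed (Example 4.2).

Several ingredients are borrowed. From [4] we keep the geometric bound on the tail of an orbit, and the idea that inf-compactness gives tightness. Enlargements of sets come from the Lévy–Prokhorov metric $d_P$, and Lemma 5.2(iii) is the Markov inequality argument behind the classical bound $d_P^2\le W_1$ [3, Theorem 2]. Lemma 5.1 uses the easy, countable case of convexity of transport costs [10, Theorem 4.8]. Integration over level sets is familiar from the proof of the portmanteau theorem [1], and the uniqueness step is in the spirit of asymptotic coupling [6, 8]. We prove what we need of each.

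### 1.3 Outline of the Paper

Section 2 gives the definitions, and Section 3 states the theorem. Section 4 has two examples showing what a proof must cope with; the proof does not depend on them. Section 5 contains the whole proof, and Section 6 discusses its scope.

### 1.4 Notation

Throughout, $\mathcal S$ is a Polish space, $\wp(\mathcal S)$ is the set of its Borel probability measures, and $\delta_x$ is the unit mass at $x$. The set $C(\lambda,\nu)$ consists of the couplings with first marginal $\lambda$ and second marginal $\nu$. We write $\nu_k\Rightarrow\nu$ for weak* convergence, meaning $\int f\,d\nu_k\to\int f\,d\nu$ for all bounded continuous $f$.

## 2. Problem Formulation

### 2.1 Preliminaries

Beyond basic integration theory, we use only three textbook facts about probability measures on a Polish space [1, Sections 1, 2, and 5].

- **Inner regularity.** For every Borel set $B$, $\nu(B)=\sup\{\nu(K):K\subset B\text{ compact}\}$.
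- **Prokhorov's theorem.** Suppose $\{\nu_k\}$ is tight: for each $\epsilon>0$, some compact $L$ satisfies $\sup_k\nu_k(L^c)\le\epsilon$. Then a subsequence converges weak* to a probability measure.
- **Portmanteau theorem.** The convergence $\nu_k\Rightarrow\nu$ is equivalent to $\limsup_k\nu_k(F)\le\nu(F)$ for all closed $F$. It is also equivalent to $\liminf_k\nu_k(G)\ge\nu(G)$ for all open $G$. The limit is unique.

### 2.2 Wasserstein Divergence

The following notions are from [4].

**Definition 2.1.** A *divergence function* is a lower semicontinuous map $V:\mathcal S\times\mathcal S\to[0,\infty)$ with three properties.

(i) (Positive definiteness) $V(x,y)=0$ exactly when $x=y$.

(ii) (Symmetry) $V(x,y)=V(y,x)$ for all $x,y$.

(iii) (Inf-compactness) Given $q\ge0$ and a compact set $K$, some compact set $L$ satisfies $V\ge q$ on $L^c\times K$.

**Definition 2.2.** The class $\mathcal P_V(\mathcal S)$ consists of those $\nu\in\wp(\mathcal S)$ with $\int V(x,z)\,\nu(dx)<\infty$ for some $z\in\mathcal S$. The *Wasserstein divergence* is
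$$
W_V(\lambda,\nu)\triangleq\inf_{\xi\in C(\lambda,\nu)}\int V\,d\xi\in[0,\infty].
$$
We use this formula for all $\lambda,\nu\in\wp(\mathcal S)$.

### 2.3 Iteration of random operators

An RSA is modeled as $s_{k+1}=\hat T_k(s_k)$, where the $\hat T_k$ are i.i.d. random operators on $\mathcal S$. Let $\mathfrak Q$ be the transition kernel of this chain. If $s_0$ has distribution $\nu$, then $s_k$ has distribution $\nu\mathfrak Q^k$. Only the kernel matters below, and it may be any Markov kernel on $\mathcal S$.

## 3. Main Result

The hypotheses are those of [4].

**Assumption 3.1.** There are a divergence function $V$ and a constant $\alpha\in(0,1)$ for which the following hold.

(i) $W_V(\lambda\mathfrak Q,\nu\mathfrak Q)\le\alpha W_V(\lambda,\nu)$ for all $\lambda,\nu\in\mathcal P_V(\mathcal S)$.

(ii) Every $\mu$ in some nonempty set $\mathcal M\subset\mathcal P_V(\mathcal S)$ satisfies $c_\mu\triangleq\sup_{k\ge0}W_V(\mu\mathfrak Q^k,\mu)<\infty$.

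**Theorem 3.2.** [Proof in Subsection 5.2] *Under Assumption 3.1, the following hold for all $\lambda,\nu\in\wp(\mathcal S)$.*

*(i) $W_V(\lambda\mathfrak Q^k,\nu\mathfrak Q^k)\le\alpha^kW_V(\lambda,\nu)$ for all $k\ge0$.*

*(ii) Exactly one $\vartheta\in\wp(\mathcal S)$ satisfies $\vartheta\mathfrak Q=\vartheta$.*

*(iii) $W_V(\nu\mathfrak Q^k,\vartheta)\le\alpha^kW_V(\nu,\vartheta)$ for all $k\ge0$.*

*(iv) $\nu\mathfrak Q^k\Rightarrow\vartheta$.*

*These conclusions remain true if symmetry is omitted from Definition 2.1.*

The theorem of [4] is recovered by taking $\lambda,\nu\in\mathcal P_V(\mathcal S)$ in (i), and $\nu\in\mathcal M$ in (iii) and (iv).

## 4. Examples

The first example shows that contraction and weak* convergence do not make the limit invariant, even on a compact space. Assumption 3.1(ii) must therefore be used for more than tightness.

**Example 4.1.** Let $\mathcal S=\{0\}\cup\{1/n:n\ge1\}$. Let $\mathfrak Q(x,\cdot)=\delta_{Tx}$, where $T(0)=1$ and $T(1/n)=1/(n+1)$. Define a symmetric function by
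$$
V(1/m,1/n)=|m-n|\,2^{-\min\{m,n\}},\qquad V(0,1/n)=n,\qquad V(0,0)=0.
$$
It is lower semicontinuous, because $V\ge0$ and $V(1/m,1/n)\to\infty$ as $m\to\infty$ with $n$ fixed. Since $\mathcal S$ is compact, $V$ is a divergence function. We have $V(Tx,Ty)=V(x,y)/2$, so Assumption 3.1(i) holds. Every sequence $\nu\mathfrak Q^k$ converges weak* to $\delta_0$, but $\delta_0\mathfrak Q=\delta_1$. Hence there is no invariant distribution.

The second example shows that Assumption 3.1(i) cannot be applied directly to $\vartheta$.

**Example 4.2.** Let $\mathcal S=\mathbb R$ and $V(x,y)=2^{|x-y|}-1$. The chain moves from $x$ to $x+1$ or to $0$ according to a fair coin. Using the same coin for two copies gives Assumption 3.1(i) with $\alpha=1/2$.

Let $Y$ be a nonnegative integer random variable with $\mathbb P(Y\ge n)=2^{-n}$. Its distribution $\vartheta$ is invariant and is not in $\mathcal P_V(\mathcal S)$. The distribution $\mu$ of $\lfloor Y/2\rfloor$ is in $\mathcal P_V(\mathcal S)$. By induction, $4^{-n}\le\mu\mathfrak Q^k([n,\infty))\le2^{-n}$ for all integers $k,n\ge0$. The quantile coupling therefore gives $W_V(\mu\mathfrak Q^k,\mu)\le\mathbb E\,2^{\lceil Y/2\rceil}<\infty$, so Assumption 3.1(ii) holds as well.

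## 5. Functional Properties of Wasserstein Divergence

### 5.1 Two Properties of Wasserstein Divergence

We first remove the moment restriction from the contraction by cutting a coupling into countably many pieces.

**Lemma 5.1.** *If Assumption 3.1(i) holds, then $W_V(\lambda\mathfrak Q,\nu\mathfrak Q)\le\alpha W_V(\lambda,\nu)$ for all $\lambda,\nu\in\wp(\mathcal S)$.*

**Proof.** Fix $z\in\mathcal S$, $\xi\in C(\lambda,\nu)$, and $\epsilon>0$. Condition $\xi$ on the integer part of $V(x,z)+V(y,z)$. This writes $\xi$ as a countable mixture $\sum_jp_j\xi_j$, in which the marginals $\lambda_j,\nu_j$ of each $\xi_j$ belong to $\mathcal P_V(\mathcal S)$. By assumption, there are $\eta_j\in C(\lambda_j\mathfrak Q,\nu_j\mathfrak Q)$ with $\int V\,d\eta_j\le\alpha\int V\,d\xi_j+\epsilon$. Then $\sum_jp_j\eta_j$ couples $\lambda\mathfrak Q$ and $\nu\mathfrak Q$ at cost at most $\alpha\int V\,d\xi+\epsilon$. Take the infimum over $\xi$ and $\epsilon$. ∎

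For a compact set $K$ and $r>0$, define the *enlargement*
$$
K_r\triangleq\{x\in\mathcal S: V(x,y)\le r\text{ for some }y\in K\}\supset K.
$$

**Lemma 5.2.** *Let $K\subset\mathcal S$ be compact.*

*(i) $K_r$ is compact for every $r>0$.*

*(ii) Every open set $G\supset K$ contains $K_r$ for small $r$. In particular, $K_r\downarrow K$ as $r\downarrow0$.*

*(iii) $\nu(K)\le\lambda(K_r)+W_V(\lambda,\nu)/r$ for all $\lambda,\nu\in\wp(\mathcal S)$ and $r>0$.*

**Proof.** (i) The set $\Gamma_r=\{(x,y)\in\mathcal S\times K:V(x,y)\le r\}$ is closed by lower semicontinuity. Inf-compactness with $q=r+1$ places it inside a compact set $L\times K$. Hence $\Gamma_r$ and its projection $K_r$ are compact.

(ii) The compact sets $\Gamma_r\cap(G^c\times K)$ decrease as $r\downarrow0$. Their intersection is empty by positive definiteness, so one of them is empty. For the last claim, take $G=\mathcal S\setminus\{x\}$ with $x\notin K$.

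(iii) Integrate $\mathbf 1_K(y)\le\mathbf 1_{K_r}(x)+V(x,y)/r$ against $\xi\in C(\lambda,\nu)$, and take the infimum over $\xi$. ∎

### 5.2 Proof of Theorem 3.2

Iterating Lemma 5.1 gives part (i). Together with Lemma 5.2(iii), it yields
$$
\nu\mathfrak Q^k(K)\le\lambda\mathfrak Q^k(K_r)+\frac{\alpha^k}{r}\,W_V(\lambda,\nu) \tag{5.1}
$$
for all $\lambda,\nu\in\wp(\mathcal S)$, compact $K$, $r>0$, and $k\ge0$. We apply (5.1) once in each of three steps.

**Step 1: A candidate.** Fix $\mu\in\mathcal M$, and put $\mu_k=\mu\mathfrak Q^k$ and $c=c_\mu$. Taking $\nu=\mu$ and $\lambda=\mu_{n-k}$ in (5.1) gives
$$
\mu_k(K)\le\mu_n(K_r)+c\alpha^k/r\qquad\text{for all } n\ge k. \tag{5.2}
$$
For $k=0$ this reads $\mu_n(K_r)\ge\mu(K)-c/r$. The right side can be made arbitrarily close to $1$, and $K_r$ is compact, so $\{\mu_n\}$ is tight. Let $\vartheta$ be the weak* limit of a subsequence. Since $K_r$ is closed, the portmanteau theorem lets us pass to the limit in (5.2) along this subsequence:
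$$
\mu_k(K)\le\vartheta(K_r)+c\alpha^k/r\qquad\text{for all compact }K,\ r>0,\ k\ge0. \tag{5.3}
$$

**Step 2: Invariance.** Fix a compact set $K$ and $r>0$. Put $f=\mathfrak Q(\cdot,K)$ and $g=\mathfrak Q(\cdot,K_r)$, which are Borel functions with values in $[0,1]$. By (5.1) with $k=1$, $\lambda=\delta_x$, and $\nu=\delta_y$,
$$
f(y)\le g(x)+r\qquad\text{whenever } V(x,y)\le r^2.
$$
Thus, for $t\ge0$, every compact set $A\subset\{f>t+r\}$ has its enlargement $A_{r^2}$ inside $\{g>t\}$. Apply (5.3) to $A$ with radius $r^2$, and take the supremum over $A$. By inner regularity,
$$
\mu_k(f>t+r)\le\vartheta(g>t)+c\alpha^k/r^2.
$$
Integrating over $t\in[0,1]$, we get
$$
\mu_{k+1}(K)-r\;\le\;\int(f-r)^+\,d\mu_k\;\le\;\int g\,d\vartheta+\frac{c\alpha^k}{r^2}\;=\;\vartheta\mathfrak Q(K_r)+\frac{c\alpha^k}{r^2}.
$$
Let $k\to\infty$ and then $r\downarrow0$. Since $K_r\downarrow K$, we obtain $\limsup_k\mu_k(K)\le\vartheta\mathfrak Q(K)$.

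Tightness extends this bound to every closed set $F$: apply it to $K=F\cap L$, where $L$ is compact and $\sup_k\mu_k(L^c)$ is arbitrarily small. Hence $\mu_k\Rightarrow\vartheta\mathfrak Q$. A subsequence converges to $\vartheta$, so $\vartheta\mathfrak Q=\vartheta$.

**Step 3: Convergence and uniqueness.** Let $\nu\in\wp(\mathcal S)$, let $G$ be open, and let $K\subset G$ be compact. Choose $r>0$ with $K_r\subset G$. By (5.1) for point masses, and because probabilities are at most $1$,
$$
\mathfrak Q^k(y,K)\le\mathfrak Q^k(x,G)+\min\{1,\alpha^kV(x,y)/r\}.
$$
Integrate against $\nu(dx)\,\vartheta(dy)$. The left side becomes $\vartheta(K)$ by invariance, and the integral of the last term tends to $0$ by dominated convergence. Therefore $\vartheta(K)\le\liminf_k\nu\mathfrak Q^k(G)$. The supremum over $K$ gives $\vartheta(G)\le\liminf_k\nu\mathfrak Q^k(G)$, which proves (iv).

If $\nu$ is invariant, then (iv) forces $\nu=\vartheta$, which completes (ii). Part (iii) is part (i) for the pair $(\nu,\vartheta)$, since $\vartheta\mathfrak Q^k=\vartheta$. Neither the lemmas nor the three steps used symmetry of $V$. ∎

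## 6. Discussions and Open Problems

The proof is short because it never has to show that the orbit approaches $\vartheta$ in $W_V$. The weaker statement (5.3) is immediate from the portmanteau theorem, and it is enough for invariance.

The theorem, here as in [4], does not assert a bound on the constant in part (iii). For completeness, we add one by the standard lower semicontinuity argument (compare [10, Lemmas 4.3 and 4.4]). It plays no role in the proof above.

**Remark 6.1.** Let $\mu\in\mathcal M$, and choose $\xi_n\in C(\mu\mathfrak Q^n,\mu)$ of cost at most $c_\mu+1/n$. The marginals are tight by Step 1, so $\{\xi_n\}$ is tight. By (iv), a subsequence converges to some $\xi\in C(\vartheta,\mu)$. The sets $\{V>t\}$ are open, so the portmanteau theorem and Fatou's lemma give
$$
W_V(\vartheta,\mu)\le\int_0^\infty\xi(V>t)\,dt\le c_\mu.
$$
For symmetric $V$, part (iii) then yields the explicit rate $W_V(\mu\mathfrak Q^k,\vartheta)\le c_\mu\alpha^k$.

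Inf-compactness enters only through Lemma 5.2. It is nevertheless restrictive. It makes $\mathcal S$ a countable union of compact enlargements of a point, which rules out infinite-dimensional Banach spaces.

**Open Problem 6.2.** Find a natural condition on $V$ under which Theorem 3.2 holds, and which covers both inf-compact divergences and the squared norm distance on a separable Hilbert space.
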